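# A $\sqrt{3n/2}+5$ Bound for Tours in the Unit Square, and the Upper Tail of the Held-Karp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the Held-Karp bound and the optimal traveling salesman tour can exceed their typical values in the plane. Our main theorem is that any $n$ points in the unit square have a tour of length at most $\sqrt{3n/2}+5$. The coefficient of $\sqrt n$ is $1.2247\ldots$, against Karloff's $1.392$ from 1989. This removes more than half of the distance to the lower bound $(4/3)^{1/4}=1.0745\ldots$ given by the triangular lattice. An example shows that charging points in straight strips, as we do, cannot give a coefficient below $1.121$. For independent uniform points we also show how far the exponential upper-tail estimate of Goemans and Bertsimas can be improved. The upper tail of the Held-Karp bound is Gaussian, up to constants in the exponent, at all levels from the mean to $((4/3)^{1/4}-\epsilon)\sqrt n$, for each fixed $\epsilon>0$.

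**Key words.** Traveling salesman problem, Held-Karp bound, worst-case analysis, strip method, tail inequalities.

## 1 Introduction

The length of a shortest tour through $n$ points of the unit square has been studied from two sides. Probabilistic analysis describes its value on a typical set, and extremal geometry asks for its value on the worst set. The upper tail of the distribution runs from the first value to the second.

On the probabilistic side, Beardwood, Halton and Hammersley [3] showed that the tour through independent uniform points has length asymptotic to $\beta_{TSP}\sqrt n$, with $\beta_{TSP}<0.93$. Goemans and Bertsimas [10] obtained the same law, with a constant $\beta_{HK}$, for the linear relaxation of Held and Karp [11]. Frieze and Pegden [8] later proved that $\beta_{HK}<\beta_{TSP}$. Goemans and Bertsimas also showed that the relaxation deviates from its mean by more than $t$ with probability at most $2e^{-\gamma t}$. For the tour itself, Rhee and Talagrand [16] gave a Gaussian upper bound on deviations, and Rhee [15] gave a lower bound of Gaussian type.

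On the extremal side, Steele and Snyder [17] proved that the longest optimal tour is asymptotic to $\alpha\sqrt n$ for some constant $\alpha$. The triangular lattice, considered by Fejes Tóth [6] and Few [7], shows that
$$\alpha\ge\sigma:=(4/3)^{1/4}=1.0745\ldots,$$
and equality is conjectured. Few obtained $\alpha\le\sqrt2=1.414\ldots$ in 1955 by sweeping the square in strips. Karloff [12] reduced this to $1.392$. To our knowledge this has remained the best upper bound; see the account of Balogh, Clemen and Dumitrescu [2].

We prove that $\alpha\le\sqrt{3/2}$. We cut each strip into blocks and visit the nonempty blocks alternately upward and downward. Two potential functions then reduce the analysis of an arbitrary block to an inequality between two points. We also prove a Gaussian lower bound on the upper tail of the Held-Karp bound, which limits any improvement of the estimate in [10].

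The strips, and the averaging over their position, come from Few [7]. Routing through prescribed boundary points of a randomly shifted grid is familiar from Arora [1]. Local changes to the strip tour have been used for random points by Steinerberger [18], Carlsson and Yu [5], and Gaudio and Guan [9]. Those analyses rely on independence and give no worst-case bound.

Section 2 collects the facts we use and describes the strip method. Section 3 proves the main theorem and gives the example that limits the method. Section 4 treats the upper tail.

## 2 The Held-Karp bound and the strip method

Let $V=\{p_1,\dots,p_n\}\subset\mathbb R^2$ with $n\ge3$, and let $TSP(V)$ be the length of a shortest tour. The Held-Karp bound $HK(V)$ is the minimum of $\sum_{i<j}|p_i-p_j|\,x_{ij}$ over symmetric $x\ge0$ such that
$$\sum_{j\ne i}x_{ij}=2\quad\text{for all } i,\qquad \sum_{i\in S,\,j\notin S}x_{ij}\ge2\quad\text{for all }\emptyset\ne S\subsetneq\{1,\dots,n\}. \tag{1}$$
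Every tour is feasible, so $HK\le TSP$. Both functionals $L\in\{HK,TSP\}$ satisfy
$$0\le L(V\cup\{p\})-L(V)\le 2\operatorname{dist}(p,V). \tag{2}$$
For tours this is the triangle inequality. For $HK$ it follows from Proposition 3 and the proof of Lemma 7 in [10].

The degree equations give $\sum_{i<j}x_{ij}=n$, and therefore
$$HK(V)\ge n\min_{i\ne j}|p_i-p_j|. \tag{3}$$
For every $0<s<\sigma$ and all large $n$, the unit square contains $n$ points of a triangular lattice with spacing $s/\sqrt n$. Thus the lower bound $(\sigma-o(1))\sqrt n$ on the worst case already holds for $HK$.

The following definition isolates what the strip method needs.

**Definition 1** *An integrable function $G$ on $[-w/2,w/2]$ is a* charge *for width $w$ if there is a constant $C$ with the following property. For every $\ell>0$, every finite $V\subset[0,\ell]\times[-w/2,w/2]$ lies on a path of length at most*
$$\ell+\sum_{(u,y)\in V}G(y)+C.$$

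Let $\bar G$ be the mean value of $G$. Covering a square of side $\ell$ by randomly translated strips gives a tour of expected length at most $\ell^2/w+\bar Gn+O(\ell+1)$. After rescaling and optimizing $\ell$, this yields
$$\alpha\le2\sqrt{\bar G/w}. \tag{4}$$
Few's path follows the midline and makes a round trip to each point. Its charge is $G(y)=2|y|$, for which $\bar G/w=1/2$. We shall obtain $3/8$.

## 3 The main theorem

We work at the scale where a block is a translate of
$$B=[-1,1]\times[-\tfrac52,\tfrac52].$$
Put $\tau=4/5$, and call the four points $(\pm1,\pm\tau)$ the *gates* of $B$. For $p=(u,y)$ define
$$e_+(p)=\tfrac12\big(|p-(-1,\tau)|+|p-(1,\tau)|\big)-1,$$
$$e_-(p)=\tfrac12\big(|p-(-1,-\tau)|+|p-(1,-\tau)|\big)-1.$$
Both functions are convex and nonnegative, and $e_-(u,y)=e_+(u,-y)$.

For $y\ge0$, our two potentials are
$$\phi(p)=\max\Big\{e_+(p),\ |u|-\frac y2\Big\},\qquad
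\psi(p)=\max\Big\{e_-(p),\ |p|,\ |u|+\frac y2\Big\}. \tag{5}$$
They agree when $y=0$. We may therefore extend them to $y\le0$ by
$$\phi(u,y)=\psi(u,-y),\qquad \psi(u,y)=\phi(u,-y). \tag{6}$$
Then
$$\phi\ge e_+\quad\text{and}\quad\psi\ge e_-\quad\text{on all of }B. \tag{7}$$
A point pays $\phi$ toward the edge joining it to the next higher point of its block, and $\psi$ toward the edge to the next lower one. Its total payment is $g=\phi+\psi$. Lemma 1 shows that these payments cover every such edge. Proposition 2 accounts for a row of blocks, and Proposition 3 bounds the mean payment.

**Lemma 1** *If $p=(u,y)$ and $q=(v,z)$ lie in $B$ and $y\le z$, then*
$$|p-q|\le\phi(p)+\psi(q).$$

**Proof:** There are three cases.

1. Suppose $y\le0\le z$. By (5) and (6), $\phi(p)\ge|p|$ and $\psi(q)\ge|q|$. The triangle inequality gives the claim.

2. Suppose $0\le y\le z$. Let $K$ be the triangle with vertices $(0,0)$, $(-z/2,z)$ and $(z/2,z)$. The distances from $q$ to these vertices are $|q|$, $|v+z/2|$ and $|v-z/2|$, and each is at most $\psi(q)$. By convexity, every point of $K$ is within $\psi(q)$ of $q$.

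   The triangle contains the segment $[-y/2,y/2]\times\{y\}$. The distance from $p$ to this segment is $\max\{0,|u|-y/2\}$, which is at most $\phi(p)$. Going from $p$ to $q$ through the nearest point of the segment gives the claim.

3. Suppose $y\le z\le0$. Apply case 2 to the reflected points $(v,-z)$ and $(u,-y)$, and use (6). □

For a point in a translate of $B$, we evaluate $g$ in coordinates centered on that translate. A point on the boundary of several blocks is assigned to one of them.

**Proposition 2** *Let $V$ be a finite set in a horizontal row of $k$ consecutive blocks. There is a path through $V$, from a left gate of the first block to a right gate of the last, of length at most*
$$2k+\sum_{p\in V}g(p).$$

**Proof:** We construct two crossings of each block. In an empty block they are the two horizontal segments between opposite gates, each of length $2$.

In a nonempty block, list the points as $p_1,\dots,p_m$ in nondecreasing order of height. The two crossings are
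$$(-1,-\tau),\ p_1,\ \dots,\ p_m,\ (1,\tau)\qquad\text{and}\qquad(-1,\tau),\ p_m,\ \dots,\ p_1,\ (1,-\tau).$$
Together they join $p_1$ to both lower gates and $p_m$ to both upper gates. Their average length is therefore
$$2+e_-(p_1)+\sum_{i=1}^{m-1}|p_i-p_{i+1}|+e_+(p_m).$$
By (7) and Lemma 1, this is at most
$$2+\psi(p_1)+\sum_{i=1}^{m-1}\big(\phi(p_i)+\psi(p_{i+1})\big)+\phi(p_m)=2+\sum_{i=1}^m g(p_i).$$

In every block, one crossing starts at each left gate and one ends at each right gate. The crossings thus concatenate into two paths across the row. Each path uses one crossing of every block, so each visits all of $V$. Their average length is at most $2k+\sum_{p\in V}g(p)$, and we take the shorter one. □

**Proposition 3** *The mean value of $g$ on $B$ is less than $15/8$.*

**Proof:** The function $g$ is even in each coordinate, so it suffices to average over $[0,1]\times[0,5/2]$. On this rectangle $\phi$ and $\psi$ are maxima of convex functions, so $g$ is convex. On any subrectangle, a convex function lies below the bilinear interpolant of its corner values. The product trapezoidal rule is therefore an upper bound for the mean.

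We use mesh $1/4$. The table gives the values of $g$ from (5), rounded **up** to three decimals. The last column is the sum of the row with weights $1,2,2,2,1$.

| $y$ | $u=0$ | $u=1/4$ | $u=1/2$ | $u=3/4$ | $u=1$ | weighted sum |
|---|---|---|---|---|---|---|
| 0 | 0.562 | 0.581 | 1.000 | 1.500 | 2.000 | 8.724 |
| 0.25 | 0.592 | 0.610 | 1.000 | 1.500 | 2.000 | 8.812 |
| 0.50 | 0.685 | 0.699 | 1.000 | 1.500 | 2.000 | 9.083 |
| 0.75 | 0.846 | 0.858 | 1.027 | 1.500 | 2.000 | 9.616 |
| 1.00 | 1.079 | 1.092 | 1.144 | 1.500 | 2.000 | 10.551 |
| 1.25 | 1.378 | 1.394 | 1.466 | 1.619 | 2.000 | 12.336 |
| 1.50 | 1.729 | 1.750 | 1.839 | 1.992 | 2.213 | 15.104 |
| 1.75 | 2.130 | 2.158 | 2.245 | 2.391 | 2.598 | 18.316 |
| 2.00 | 2.563 | 2.590 | 2.673 | 2.810 | 3.003 | 21.712 |
| 2.25 | 3.012 | 3.038 | 3.115 | 3.244 | 3.423 | 25.229 |
| 2.50 | 3.473 | 3.497 | 3.570 | 3.690 | 3.856 | 28.843 |

Summing the last column with weights $1,2,\dots,2,1$ gives $299.085$. The total weight is $8\cdot20=160$. The mean is thus less than $300/160=15/8$. □

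We can now assemble the tour.

**Theorem 4** *For every set $V$ of $n\ge3$ points in the unit square,*
$$HK(V)\le TSP(V)\le\sqrt{3n/2}+5.$$

**Proof:** Enlarge the square to side $\ell=\sqrt{75n/8}$. Tile the plane by the rectangular grid of translates of $B$, shifted by a vector uniform in $B$. Let $k$ and $r$ be the numbers of columns and rows that meet the square. They are independent, with
$$E[k]=\ell/2+1,\qquad E[r]=\ell/5+1.$$
Each point of $V$ has a uniform position relative to its block. By Proposition 3, $E\sum_{p\in V}g(p)\le15n/8$.

Apply Proposition 2 to each of the $r$ rows of $k$ blocks. Join the paths of consecutive rows alternately at their right and left ends. Each joining segment is vertical and has length at most $5+2\tau=33/5$. Shortcut the resulting path to the points of $V$, and close it with one edge, of length at most $\sqrt2\,\ell$. The expected length of this tour is at most
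$$(\ell+2)\Big(\frac\ell5+1\Big)+\frac{15n}8+\frac{33}{25}\ell+\sqrt2\,\ell
\ \le\ \frac{\ell^2}5+\frac{15n}8+4.14\,\ell+2 .$$
Some shift gives a tour no longer than this. Dividing by $\ell$ returns us to the unit square:
$$TSP(V)\le\frac\ell5+\frac{15n}{8\ell}+4.14+\frac2\ell .$$
Each of the first two terms equals $\sqrt{3n/8}$. The last two sum to less than $5$, since $\ell>3$. □

The construction needs only one random shift and sorting. It gives
$$1.0745<\sigma\le\alpha\le\sqrt{3/2}<1.2248.$$

Averaging Proposition 2 over the horizontal shift shows that $G(y)=\frac12\int_{-1}^1g(u,y)\,du$ is a charge for width $5$. One may ask whether a better charge could bring (4) down to $\sigma$. The next example rules this out, even if the points in each strip are visited optimally.

**Proposition 5** *Every charge $G$ for width $w$ satisfies*
$$2\sqrt{\bar G/w}\ \ge\ 2^{7/4}/3=1.1211\ldots$$

**Proof:** Put $h=w/3$ and fix $|y|\le h/2$. For $j=0,\dots,N-1$, take the two *outer* points $(2jh,\,y\pm h)$ and the *middle* point $((2j+1)h,\,y)$. These lie in a strip of length $2Nh$.

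Give each outer point the radius $h$, and each middle point the radius $(\sqrt2-1)h$. Two points of the same kind are at least $2h$ apart, and two of different kinds are at least $\sqrt2\,h$ apart. Every edge is therefore at least as long as the sum of the radii of its ends. It follows that a path through all $3N$ points has length at least $2N(1+\sqrt2)h-2h$.

Comparing with Definition 1 and letting $N\to\infty$ gives
$$G(y-h)+G(y)+G(y+h)\ge2\sqrt2\,h.$$
Integrating over $|y|\le h/2$ gives $w\bar G\ge2\sqrt2\,w^2/9$, which is the claim. □

## 4 The upper tail of the Held-Karp bound

Let $X_1,X_2,\dots$ be independent and uniform in the unit square. Let $L$ be either $HK$ or $TSP$, and write $L_n=L(\{X_1,\dots,X_n\})$. The limit laws of [3, 10] and bounded convergence give $E[L_n]/\sqrt n\to\beta_L$, where $\beta_L<0.93<\sigma$.

**Theorem 6** *Let $P_n(t)=\Pr\{L_n>E[L_n]+t\}$, for $n\ge4$ and $t\ge0$.*

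1. *$P_n(t)\le e^{-t^2/32}$, and $P_n(t)=0$ whenever $E[L_n]+t\ge\sqrt{3n/2}+5$.*
2. *For every $0<\epsilon<\sigma-\beta_L$ there is a constant $C$ such that, for all sufficiently large $n$,*
$$P_n(t)\ge e^{-C(1+t^2)}\qquad\text{for all }\ 0\le t\le(\sigma-\beta_L-\epsilon)\sqrt n.$$

The Gaussian upper bound is a standard application of the entropy method, included for comparison with part 2. For the lower bound we first show that an additional random point has a definite cost.

**Lemma 7** *There is a constant $0<\delta\le1$ such that $E[L_n]-E[L_{n-1}]\ge\delta/\sqrt n$ for all $n\ge4$.*

**Proof:** Let $\Delta_i$ be the decrease in $L_n$ when $X_i$ is deleted. Let $x$ be the incidence vector of an optimal tour if $L=TSP$, and a rational optimal solution of (1) if $L=HK$.

We claim that for each $i$ there is a probability distribution $z$ on pairs $\{a,b\}$ of other indices such that $\sum_b z_{ab}=x_{ia}$ and
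$$\Delta_i\ge\sum_{\{a,b\}}z_{ab}\big(|X_a-X_i|+|X_b-X_i|-|X_a-X_b|\big). \tag{8}$$
For a tour, put all the mass on the two neighbors of $i$.

For $HK$ we use the splitting theorem of Lovász [13]. It states that in an Eulerian multigraph, the edges at a vertex $i$ can be paired, and each pair $ia,ib$ replaced by $ab$, without lowering the edge connectivity between any two other vertices. Apply it to the multigraph with multiplicities $Mx$, where $M$ is a common denominator. This graph is $2M$-regular and $2M$-edge-connected, so no loop can be created. Dividing the new multiplicities by $M$ gives a feasible solution on the remaining points, which proves (8).

Call an edge *long* if its length exceeds $32/\sqrt n$, and let $\lambda_i$ be the total $x$-weight of the long edges at $i$. Theorem 4 gives $L_n\le4\sqrt n$, so $\sum_i\lambda_i\le n/4$.

Call $i$ *bad* if some two other points within $32/\sqrt n$ of $X_i$ make the bracket in (8) smaller than $2\delta/\sqrt n$. By a union bound and rescaling, the probability that $i$ is bad is at most the four-dimensional volume of
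$$\{(p,q):\ |p|,|q|\le32,\ \ |p|+|q|-|p-q|<2\delta\}.$$
This volume tends to zero with $\delta$. Fix $\delta\le1$ so that it is at most $1/4$.

All brackets in (8) are nonnegative, and the pairs involving a long edge have total mass at most $\lambda_i$. Hence
$$\Delta_i\ge\frac{2\delta}{\sqrt n}\big(1-\lambda_i-\mathbf 1\{i\text{ is bad}\}\big).$$
Averaging over $i$ and taking expectations proves the lemma. □

**Proof of Theorem 6:** We use the following result [4, Theorems 3.1 and 6.7]. Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $\sum_i(Z-Z_i)^2\le v$ almost surely, then $\operatorname{Var}Z\le v$ and $\Pr\{Z>E[Z]+t\}\le e^{-t^2/(2v)}$.

Take $Z=L_n$. By (2), $Z-Z_i$ is at most twice the distance from $X_i$ to its nearest neighbor. Every finite set in the unit square has a tour whose squared edge lengths sum to at most $4$ [14, Problem 57], so we may take $v=16$. Together with Theorem 4 this proves part 1. It also gives
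$$\operatorname{Var}L_n\le16. \tag{9}$$

For part 2 and small $t$, we draw too many points and then delete some that lie very close to others. Call the first $k=\lfloor n/2\rfloor$ points *anchors*. Let $D$ be the part of the square within $\delta/(10\sqrt n)$ of an anchor, and let $a$ be its area. Then $a\le\pi/200$, and
$$E[a]\ge1-\Big(1-\frac{\pi\delta^2}{400n}\Big)^k\ge2a_0$$
for a constant $a_0>0$. Moving one anchor changes $a$ by $O(1/n)$, so $\operatorname{Var}a=O(1/n)$. Put
$$m=\big\lceil 2(t+14)\sqrt n/\delta\big\rceil .$$
We distinguish two cases.

*Case 1: $m\le a_0n/10$.* Draw $n+m$ points, and let $J$ be the number of non-anchors in $D$. Given the anchors, $J$ is binomial with parameters $n+m-k$ and $a$. For large $n$, Chebyshev's inequality and (9) show that each of the events
$$a\ge a_0,\qquad |J-a(n+m-k)|\le\sqrt n,\qquad L_{n+m}\ge E[L_{n+m}]-13 \tag{10}$$
has probability at least $0.9$. All three therefore hold with probability at least $0.7$.

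When they hold, $J\ge m$. Delete the first $m$ non-anchors that lie in $D$. By (2) and Lemma 7, the value of $L$ on the remaining $n$ points is at least
$$E[L_n]+\frac{m\delta}{\sqrt{2n}}-13-\frac{m\delta}{5\sqrt n}\ \ge\ E[L_n]+\frac{m\delta}{2\sqrt n}-13\ >\ E[L_n]+t.$$

We now compare the law of these $n$ points with the uniform law. Given the anchors and $J=j$, the remaining non-anchors consist of $j-m$ independent uniform points of $D$, the others being independent and uniform outside $D$. This is also the law of the set $\{X_{k+1},\dots,X_n\}$ given the anchors and given that exactly $j-m$ of its points lie in $D$.

For $a$ and $j$ as in (10), and $n$ large,
$$|j-m-a(n-k)|\le m+\sqrt n\le a(n-k)/2 .$$
Stirling's formula then gives, with positive constants depending only on $a_0$,
$$\Pr\{\mathrm{Bin}(n-k,a)=j-m\}\ge \frac{c_1}{\sqrt n}\,e^{-C_1(m+\sqrt n)^2/n},\qquad
\Pr\{\mathrm{Bin}(n+m-k,a)=j\}\le\frac{C_2}{\sqrt n}.$$
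Summing over $j$ and integrating over the anchors, we obtain
$$P_n(t)\ge0.7\,\frac{c_1}{C_2}\,e^{-C_1(m+\sqrt n)^2/n}\ge e^{-C(1+t^2)}.$$

*Case 2: $m>a_0n/10$.* For large $n$ this forces $t\ge c_2\sqrt n$ with a constant $c_2>0$. It is therefore enough to prove $P_n(t)\ge e^{-C_3n}$.

Choose $n$ points of the square at mutual distances at least $(\sigma-\epsilon/4)/\sqrt n$, and surround each by a disc of radius $\epsilon/(8\sqrt n)$. The discs are disjoint, and at least a quarter of each lies in the square. The probability that each receives exactly one sample point is at least
$$n!\,\Big(\frac{\pi\epsilon^2}{256\,n}\Big)^n\ge e^{-C_3n}.$$
On this event (3) gives $L_n\ge(\sigma-\epsilon/2)\sqrt n$. For large $n$ this exceeds $E[L_n]+t$ throughout the stated range of $t$. □

## 5 Concluding remarks

For the upper tail of the Held-Karp bound, the exponent $\gamma t$ of [10] can be replaced by a multiple of $t^2$. Up to the level $(\sigma-\epsilon)\sqrt n$, it cannot be replaced by anything of larger order. Beyond $\sqrt{3n/2}+5$ the tail vanishes, even for the optimal tour. Theorem 4 is aimed at tours, and we do not claim that its consequence for the smaller functional $HK$ is sharp.

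We have not proved the conjecture $\alpha=\sigma$. Better rules for crossing a strip may lower the coefficient $\sqrt{3/2}$, but by Proposition 5 no charge can take it below $1.121$. A proof of the conjecture needs something beyond Definition 1, such as strips adapted to the point set.

## References

[1] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems", *J. ACM*, 45, 753-782 (1998).

[2] J. Balogh, F.C. Clemen and A. Dumitrescu, "On a traveling salesman problem for points in the unit cube", arXiv:2310.02839 (2024 version).

[3] J. Beardwood, J.H. Halton and J.M. Hammersley, "The shortest path through many points", *Proc. Cambridge Philos. Soc.*, 55, 299-327 (1959).

[4] S. Boucheron, G. Lugosi and P. Massart, *Concentration inequalities: a nonasymptotic theory of independence*, Oxford University Press (2013).

[5] J.G. Carlsson and J. Yu, "A new upper bound for the Euclidean TSP constant", preprint (2023).

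[6] L. Fejes Tóth, "Über einen geometrischen Satz", *Math. Z.*, 46, 83-85 (1940).

[7] L. Few, "The shortest path and the shortest road through n points", *Mathematika*, 2, 141-144 (1955).

[8] A. Frieze and W. Pegden, "Separating subadditive Euclidean functionals", *Random Structures and Algorithms*, 51, 375-403 (2017).

[9] J. Gaudio and C.K. Guan, "An improved upper bound for the Euclidean TSP constant using band crossovers", arXiv:2602.11250 (2026).

[10] M.X. Goemans and D.J. Bertsimas, "Probabilistic analysis of the 1-tree relaxation for the Euclidean traveling salesman problem", MIT Sloan School Working Paper 2104-88 (1988).

[11] M. Held and R.M. Karp, "The traveling-salesman problem and minimum spanning trees", *Operations Res.*, 18, 1138-1162 (1970).

[12] H.J. Karloff, "How long can a Euclidean traveling salesman tour be?", *SIAM J. Discrete Math.*, 2, 91-99 (1989).

[13] L. Lovász, "On some connectivity properties of Eulerian graphs", *Acta Math. Acad. Sci. Hungar.*, 28, 129-138 (1976).

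[14] D.J. Newman, *A problem seminar*, Springer (1982).

[15] W.T. Rhee, "On the fluctuations of the stochastic traveling salesperson problem", *Math. Oper. Res.*, 16, 482-489 (1991).

[16] W.T. Rhee and M. Talagrand, "A sharp deviation inequality for the stochastic traveling salesman problem", *Ann. Probab.*, 17, 1-8 (1989).

[17] J.M. Steele and T.L. Snyder, "Worst-case growth rates of some classical problems of combinatorial optimization", *SIAM J. Comput.*, 18, 278-287 (1989).

[18] S. Steinerberger, "New bounds for the traveling salesman constant", *Adv. Appl. Probab.*, 47, 27-36 (2015).
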